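# The cost of sampling for super optimal density estimation on non-localized models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous time process with bounded marginal density is observed at times $\delta,2\delta,\dots,n\delta=T$, with $\delta\le 1/4$. Under conditions of Castellana–Leadbetter type, Comte & Merlevède (2005) bound the variance of the projection estimator on a space of dimension $D$ by a multiple of $D/n+1/T$, provided that the basis is localized. We show that without localization the bound becomes
$$\frac Dn+\frac1T\,\psi\Big(\frac{D}{\ln(1/\delta)}\Big),\qquad \psi(x)=\sqrt{1+x\ln(e+x)}.$$
When $D^2\le T$ and $\delta\ge T^{-1/26}$, no estimator improves on this order for the worst model of dimension $D$. When only $D^2\le T$ is assumed, the rate $1/T$ holds on all such models if and only if $D=O(\ln(1/\delta))$. Exponentially many observations per unit of time are therefore needed, even for geometrically mixing processes. For Barron classes of densities and processes with $\beta$-mixing coefficients $O(1/u)$, we also obtain the exact critical sampling step, and the minimax rate for polynomial steps.

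*Key Words:* Castellana–Leadbetter condition, projection estimator, sampling, minimax lower bound, Welch bound, Barron class.

## 1 Introduction

### 1.1 The setting and the question

Let $X=(X_t,\,t\in\mathbb R)$ be a measurable process with values in $[0,1]$. We write $X\in\mathcal X$ if all the $X_t$ have the same density $f$ and if, for $s\neq t$, the pair $(X_s,X_t)$ has a symmetric density $f_{|t-s|}$, measurable in its three arguments. Set $g_u=f_u-f\otimes f$. We observe $X_\delta,\dots,X_{n\delta}$, and throughout
$$T=n\delta\ge1,\qquad \delta\le1/4,\qquad L=\ln(1/\delta).$$
Let $S$ be a subspace of $\mathbb L_2[0,1]$ with orthonormal basis $\varphi_1,\dots,\varphi_D$, and let $f_S$ be the projection of $f$ on $S$. The projection estimator is
$$\hat f_S=\sum_{j=1}^D\Big(\frac1n\sum_{i=1}^n\varphi_j(X_{i\delta})\Big)\varphi_j .$$

Comte & Merlevède (2005), hereafter CM, use the following condition.

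**WCL** There is an integrable function $\kappa$ such that $\int_0^\infty|g_u(x,y)|\,du\le\kappa(x)$ for all $x,y$.

When the whole path on $[0,T]$ is observed, they show under WCL and a continuity assumption that the variance is $O(1/T)$, whatever $S$ and $D$. For sampled data, the first part of their Proposition 8 gives
$$\mathbb E\|\hat f_S-f\|^2\le\|f-f_S\|^2+C\Big(\frac Dn+\frac1T\Big).\tag{1.1}$$
Thus $D$ observations per unit of time are enough to keep the super optimal rate $1/T$.

Inequality (1.1) requires a bounded $f$ and two envelope conditions on the process. Condition B1 is $f_u(x,y)\le M(x)u^{-\gamma}$ for small $u$, with $M$ integrable and $\gamma<1$. Condition B2, in its simple form SB2, is $|g_u(x,y)|\le\tilde k(x)\tilde\pi(u)$ for large $u$, with $\tilde k$ integrable and $\tilde\pi$ bounded, integrable and ultimately decreasing. It also requires two conditions on the model:

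**A4** $\sup_x\int_0^1|\sum_j\varphi_j(x)\varphi_j(y)|\,dy$ is bounded independently of $D$.

**A5** $\|h\|_\infty\le\Phi_0\sqrt D\,\|h\|$ for all $h\in S$.

The localization condition A4 holds for wavelets and piecewise polynomials, and fails for trigonometric spaces. Since the continuous time bound holds for every $S$, one might take A4 for a convenience of the proof. We show that it is essential, and we determine what replaces (1.1) in its absence.

### 1.2 Remarks on earlier work

The rate $1/T$ was found by Castellana & Leadbetter (1986) for kernel estimators. It was extended to wavelets by Leblanc (1997) and to the local time by Bosq & Davydov (1999). High frequency sampling is studied by Bosq (1998), Blanke & Pumo (2003) and Lejeune (2007). For scalar diffusions and Hölder densities, Amorino & Gloter (2022) prove that the pointwise minimax rate is the slower of two rates: $1/T$, and the rate for $n$ independent observations. This agrees with (1.1). These sampling results concern localized estimators and local smoothness classes. Our lower bounds show that the rule "take the slower of the two rates" fails on other models.

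A covariance term of order $\sqrt D$ follows from the Cauchy–Schwarz inequality when the bivariate densities are square integrable; see Asin & Johannes (2016) for such bounds in discrete time. It corresponds to the case $\ell=1$ of Theorem 2. Our contributions are the improvement for $\ell>1$ and the lower bounds for all estimators.

Several tools come from other fields.

- The upper bound combines Schur powers with the inequality of Welch (1974), as in the rank bounds of Alon (2009). Jin, Milojević, Tomon & Zhang (2025) also use Schur products to exploit a lower bound on the least eigenvalue.
- One of our examples uses the Reed–Solomon incidence structure, as in DeVore (2007).
- Another uses the imaginary Riesz products of Salem & Zygmund (1947) and a weighted Bernstein inequality of the type studied by Freud (1977).
- The estimator of Section 4 combines medians of means (Nemirovsky & Yudin, 1983) with thresholding (Donoho et al., 1996).

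### 1.3 Plan of the paper

Section 2 gives the upper bound for an arbitrary model. Section 3 gives the lower bounds and the exponential sampling threshold. Section 4 applies both to Barron classes. Proofs are gathered in Section 5.

We write $a\lesssim b$ for $a\le Cb$ with $C$ independent of $D,\delta,T$, and $a\asymp b$ when also $b\lesssim a$.

## 2 The projection estimator on an arbitrary model

Fix $\gamma\in\,]0,1[$ and $K\ge8/(1-\gamma)$. We use a discrete form of WCL, similar to the one in Amorino & Gloter (2022).

**Definition 1** *The class $\mathcal P$ consists of the processes $X\in\mathcal X$ such that $f\le K$ and, for some function $\kappa$ with $\int_0^1\kappa\le K$,*
$$\delta\sum_{j\ge1}|g_{j\delta}(x,y)|\le\kappa(x)\quad\text{for almost all }(x,y).$$

If $f$ is bounded and B1 and B2 hold, then $X\in\mathcal P$ for some $K$ independent of $\delta$. To see this, sum the envelopes over the grid and compare the Riemann sums with the integrals.

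**Theorem 2** *Let $X\in\mathcal P$, let $S$ be any subspace of dimension $D$, and put $D_\ell=\binom{D+\ell-1}{\ell}$. For every integer $\ell\ge1$,*
$$\mathbb E\|\hat f_S-f\|^2\le\|f-f_S\|^2+\frac{3KD_\ell}{n}+\frac{4KD_\ell^{1/(2\ell)}}{T}.\tag{2.2}$$
*Consequently, with $\psi(x)=\sqrt{1+x\ln(e+x)}$ and a numerical constant $C$,*
$$\mathbb E\|\hat f_S-f\|^2\le\|f-f_S\|^2+CK\Big(\frac Dn+\frac{\psi(D/L)}{T}\Big).\tag{2.3}$$

**Remark 1.** In continuous time, the same proof bounds the variance by $2T^{-1}\int\kappa$ for every $S$, assuming only WCL and $f\in\mathbb L_2$. Neither A4 nor continuity of $g_u$ is needed there.

## 3 Sharpness, and the role of Condition A4

Let $\beta^*_u$ be the supremum over $t$ of the total variation distance between the joint law of $(X_s)_{s\le t}$ and $(X_s)_{s\ge t+u}$ and the product of their laws. Our lower bounds hold on classes much smaller than $\mathcal P$.

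**Definition 3** *For $\tau\ge1$, the class $\mathcal C(\tau)$ consists of the strictly stationary $X\in\mathcal X$ such that $f\le2$, $\beta_u^*\le e^{-u/\tau}$ for all $u>0$, and*
$$f_u\le4u^{-\gamma}\quad(0<u<1),\qquad |g_u|\le\frac4\tau\,\mathbf 1_{u<\tau}\quad(u\ge1).$$

We have $\mathcal C(\tau)\subset\mathcal P$, with $\kappa=4/(1-\gamma)+4$. These processes satisfy WCL, B1 and SB2, and the supremum and integral of $\tilde\pi$ are at most 4. Those in $\mathcal C(1)$ are geometrically mixing at a fixed rate, and $X_0$ is independent of $X_u$ for $u\ge1$.

For a set $\mathcal F$ of functions and a class $\mathcal Q$ of processes, let
$$R(\mathcal F,\mathcal Q)=\inf_{\tilde f}\ \sup\big\{\mathbb E\|\tilde f-f\|^2:\ X\in\mathcal Q,\ f\in\mathcal F\big\},$$
where $\tilde f$ runs over all estimators based on the sample. A *cosine model* is the span of $1$ and of finitely many functions $\cos(2\pi kx)$, $k\in\mathbb N$. A *Walsh model* is the span of finitely many Walsh functions. Both satisfy A5 with $\Phi_0=\sqrt2$.

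**Theorem 4** *Let $2\le D\le\sqrt T$. Below, $c>0$ is a numerical constant and $\dim S\le D$.*

1) *If $\delta\ge T^{-1/26}$, there are a Walsh or cosine model $S$ and a number $\tau\ge1$ such that*
$$R(S,\mathcal C(\tau))\ge c\Big(\frac Dn+\frac{\psi(D/L)}T\Big).$$

2) *For every $\delta\le 1/4$, there is a cosine model $S$ such that*
$$R(S,\mathcal C(1))\ge c\Big(\frac Dn+\frac{\sqrt{1+D/L}}T\Big).$$

3) *For every $b>0$ there is $c_b>0$ such that, if $\delta\ge D^{-b}$, some cosine model $S$ satisfies*
$$R(S,\mathcal C(1))\ge c_b\Big(\frac Dn+\frac{\sqrt D}T\Big).$$

Part 1 matches (2.3), and part 3 matches (2.2) with $\ell=1$. Part 2 and (2.3) give the following threshold.

**Corollary 5** *Let $\mathcal Q=\mathcal C(1)$ or $\mathcal Q=\mathcal P$. Along any sequence of triples $(D,\delta,T)$ with $2\le D\le\sqrt T$,*
$$\sup_{\dim S\le D}R(S,\mathcal Q)=O(1/T)\quad\Longleftrightarrow\quad D=O(\ln(1/\delta)).$$

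The sample size $TD$, which suffices under A4, thus has to be replaced by $Te^{cD}$.

**Remark 2.** The exponent $1/26$ has not been optimized. Outside the ranges of parts 1 and 3, our upper and lower bounds may differ by a factor of order $\sqrt{\ln(e+D/L)}$. The least favourable processes depend on $(D,\delta,T)$ and have discontinuous paths, so we claim no lower bound for diffusions.

**Remark 3.** The loss is an aliasing effect, which B1 and B2 do not exclude. Random sampling, in the spirit of Masry (1983), removes it. Suppose that the $i$-th time is uniform on $](i-1)\delta,i\delta]$, independently of the other times and of $X$. Given $X$, the mean of the estimator is then the continuous time estimator. If WCL holds and $f\le K$, Remark 1 gives a variance at most $KD/n+2T^{-1}\int\kappa$ for every $S$.

## 4 Application to Barron classes

The loss also appears on a classical smoothness class. Let $c_k(f)$ be the Fourier coefficients of $f$. For $\alpha>0$, set
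$$\mathcal W_\alpha=\Big\{f\text{ density on }[0,1]:\ \sum_{k\in\mathbb Z}|k|^\alpha|c_k(f)|\le1\Big\}.$$
For $\alpha=1$ this is the periodic form of the condition of Barron (1993). Let $\mathcal P^*$ be the set of $X\in\mathcal P$ with $\beta_u^*\le K/u$ for all $u>0$.

**Theorem 6** *Let $\alpha>0$, let $\mathcal C(1)\subset\mathcal Q\subset\mathcal P^*$, and let $T\to\infty$.*

1) *If $\delta\asymp T^{-a}$ for a fixed $a>0$, then*
$$R(\mathcal W_\alpha,\mathcal Q)\asymp n^{-\frac{2\alpha+1}{2\alpha+2}}+(n^\alpha T)^{-\frac2{2\alpha+3}}+\frac1T.\tag{4.4}$$

2) *For arbitrary steps $\delta\le1/4$, we have $R(\mathcal W_\alpha,\mathcal Q)=O(1/T)$ if and only if*
$$\delta=O\big((\ln T/T)^{1/(2\alpha)}\big).\tag{4.5}$$

The first term of (4.4) is the rate for $n$ independent observations, and the last is the continuous time rate. The middle term dominates both when $1/(4\alpha+3)<a<1/(2\alpha)$.

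For $\alpha=1$ the rate is $n^{-3/4}+(nT)^{-2/5}+T^{-1}$, and the super optimal rate requires a sample size of exact order $T^{3/2}/\sqrt{\ln T}$. Comparison with independent data would suggest $T^{4/3}$, while Remark 2 of CM gives the sufficient size $T^{3/2}$. The logarithm comes from the threshold in Corollary 5.

## 5 Proofs

### 5.1 Proof of Theorem 2

The proof rests on an eigenvalue inequality.

**Lemma 7** *Let $Q$ be a real symmetric kernel with $|Q(x,y)|\le\sqrt{w(x)w(y)}$ and $\int w\le W$. Suppose that $Q\ge-\eta I$ as an operator, with $\eta\ge0$. Let $s_D$ be the sum of its $D$ largest positive eigenvalues, or of all of them if there are fewer. For $0<\varepsilon<1$ and $\ell\ge1$,*
$$s_D\le\frac{WD_\ell^{1/(2\ell)}}{1-\varepsilon}+\frac{\eta D_\ell}{\varepsilon}.$$

**Proof of Lemma 7.** Assume $s=s_D>0$. Let $V(x,y)=\langle v(x),v(y)\rangle$, with $v(x)\in\mathbb R^D$, be the corresponding part of the spectral expansion of $Q$. Then $Q-V\ge-\eta I$. Put $a=|v|$, so that $\int a^2=s$, and define
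$$E=\{a>0,\ a^2\ge(1-\varepsilon)sw/W\},\qquad s'=\int_Ea^2\ge\varepsilon s.$$
On $E$, let $u=v/a$, $t(x,y)=\langle u(x),u(y)\rangle$ and $d\mu=a^2dx/s'$. Let $z$ be the norm of $t$ in $\mathbb L_{2\ell}(\mu\otimes\mu)$.

Apply $\langle V\phi,\phi\rangle\le\langle Q\phi,\phi\rangle+\eta\|\phi\|^2$ to each coordinate $\phi$ of $\mathbf 1_E\,a\,u^{\otimes(2\ell-1)}$, and sum. This gives
$$s'^2z^{2\ell}\le\iint_{E^2}Q(x,y)a(x)a(y)t(x,y)^{2\ell-1}dx\,dy+\eta s'\le\frac{Ws'^2z^{2\ell-1}}{(1-\varepsilon)s}+\eta s'.$$
The last step uses the definition of $E$ and Hölder's inequality. Hence
$$s\le\frac{W}{(1-\varepsilon)z}+\frac{\eta}{\varepsilon z^{2\ell}}.$$
The positive semidefinite matrix $\int u^{\otimes\ell}(u^{\otimes\ell})^\top d\mu$ has trace 1 and squared Hilbert–Schmidt norm $z^{2\ell}$. Its range consists of symmetric tensors, so its rank is at most $D_\ell$. Therefore $z^{2\ell}\ge1/D_\ell$, which is Welch's inequality. □

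Now set $Q=\frac2n\sum_{j=1}^{n-1}(1-j/n)g_{j\delta}$. For $\phi\in\mathbb L_2$,
$$0\le\operatorname{Var}\Big(\frac1n\sum_{i=1}^n\phi(X_{i\delta})\Big)\le\frac Kn\|\phi\|^2+\langle Q\phi,\phi\rangle.\tag{5.6}$$
So $Q\ge-(K/n)I$ and $\mathbb E\|\hat f_S-f_S\|^2\le KD/n+s_D$. By symmetry, $|Q(x,y)|\le(2/T)\min(\kappa(x),\kappa(y))$. Lemma 7 with $W=2K/T$ and $\varepsilon=1/2$ gives (2.2), since $D\le D_\ell$.

For (2.3) it suffices to prove
$$s_D\le CK\big(D/n+\psi(x)/T\big),\qquad x=D/L.\tag{5.7}$$
If $D=1$, take $\ell=1$. If $D>1/\delta$, take $\ell=1$ again. In that case $\ln(e+x)\ge L-\ln L\ge L/2$, so $\psi(x)^2\ge D/2$.

Otherwise, take the largest $\ell$ with $D_\ell\le1/\delta$, so that $D_\ell/n\le1/T$. Put $y=D/(\ell+1)$. From $D_j\le(e(1+D/j))^j$ and $D_{\ell+1}>1/\delta$, we get
$$y\le x(1+\ln(1+y))\le2x\sqrt{1+y}.$$
Thus $1+y\le(1+2x)^2$, and substituting back gives $y\lesssim x\ln(e+x)$. Finally $D_\ell^{1/(2\ell)}\le\sqrt{e(1+2y)}\lesssim\psi(x)$. □

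For Remark 1, use $Q=\frac2T\int_0^T(1-u/T)g_u\,du$, which is a covariance operator. Take $\eta=0$ in Lemma 7, then let $\ell\to\infty$ and $\varepsilon\to0$.

### 5.2 From exchangeable vectors to processes

Let $2\le m\le n$ and $N\ge1$ be integers. Let $Y=(Y_1,\dots,Y_m)$ be an exchangeable vector in $[0,1[^m$. Put
$$Z_i=Y_i+\xi_i/N\pmod 1,$$
where the $\xi_i$ are uniform on $[0,1[$, independent of each other and of $Y$. Denote by $f$ the density of $Z_1$ and by $h$ that of $(Z_1,Z_2)$.

**Lemma 8** *There is a strictly stationary $X\in\mathcal X$ with marginal density $f$ and the following properties.*

(i) *$\beta_u^*\le\exp(-u/(m\delta))$.*

(ii) *For $u\ge m\delta$, $f_u=f\otimes f$. For $\delta\le u<m\delta$, $f_u$ is a convex combination of $f\otimes f$ and $h$. For $u<\delta$, it is a convex combination of these two and of a density bounded by $u^{-\gamma}$.*

(iii) *The sample is a function of an auxiliary variable $A$ and of the first $\nu$ terms of a sequence of independent copies of $Y$, independent of $A$. Here $\nu$ is a function of $A$ and $\mathbb E\nu\le5n/m$. These functions and the law of $A$ do not depend on the law of $Y$.*

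**Proof of Lemma 8.** Choose an integer $J$ so large that $w=\delta/J$ satisfies $2N^2w^\gamma\le1$. Cut $[0,\infty[$ into slots $[sw,(s+1)w[$, and write
$$s=(am+i-1)J+j,\qquad a\ge0,\quad1\le i\le m,\quad0\le j<J.$$
On slot $s$, define
$$\tilde X_t=Y_i^{a,j}+N^{-1}\{V_s+B_s(t/w-s)\}\pmod1,$$
where braces denote the fractional part. The $Y^{a,j}$ are copies of $Y$, the $V_s$ are uniform on $[0,1[$, and the $B_s$ are standard fractional Brownian motions of index $\gamma$. All are independent.

Take a Poisson process on $\mathbb R$ of intensity $1/(m\delta)$. At each of its points, start an independent copy of $\tilde X$ and run it until the next point. This defines a strictly stationary $X$ with marginal density $f$.

For (i), resample the Poisson points in $]-\infty,0]$ and the copies attached to them. The new process has the law of $X$ and is independent of $(X_t)_{t\le0}$. It equals $X$ on $[u,\infty[$ whenever $]0,u]$ contains a Poisson point.

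For (ii), condition on the Poisson process and take two times at distance $u$. There are three cases.

- They use different copies of $Y$, which always happens if $u\ge m\delta$. The joint density is $f\otimes f$.
- They use the same copy in different slots. The joint density is $h$.
- They lie in the same slot, so $u<w$. A wrapped Gaussian density with standard deviation $\sigma\le1$ is at most $2/\sigma$. The joint density is therefore at most $2N^2(w/u)^\gamma\le u^{-\gamma}$.

All these densities are symmetric, so $X\in\mathcal X$.

For (iii), let $A$ consist of the Poisson process and all the $V_s,B_s$. Between two consecutive Poisson points, the sampling times share the same index $j$. If there are $n'$ of them, they use at most $n'/m+2$ copies of $Y$. On average, $1+n/m$ such intervals meet $[0,T]$. Hence $\mathbb E\nu\le3n/m+2\le5n/m$. □

We use the following form of Assouad's lemma (see Tsybakov, 2009). Write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

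**Lemma 9** *For $\omega\in\{-1,1\}^\Lambda$, suppose that $Y$ is generated from a variable of law $P_\omega$ by a Markov kernel not depending on $\omega$. Suppose that $f=1+\sum_{k\in\Lambda}\omega_k\phi_k$ with nonzero orthogonal $\phi_k$. Suppose also that $\mathsf H^2(P_\omega,P_{\omega'})\le m/(20n)$ whenever $\omega,\omega'$ differ in one coordinate. Then every estimator has maximal risk at least $\frac12\sum_k\|\phi_k\|^2$ over the processes given by Lemma 8.*

**Proof of Lemma 9.** Reveal $A$ and the $\nu$ variables of law $P_\omega$ that generate the copies of $Y$. In this larger experiment, neighbouring laws have $\mathsf H^2\le\mathbb E\nu\cdot m/(20n)\le1/4$. Their total variation distance is thus at most $1/2$. Under the uniform prior on $\omega$, every real estimator of $\omega_k$ then has mean square error at least $1/2$. Apply this to $\langle\tilde f-1,\phi_k\rangle/\|\phi_k\|^2$ and use Bessel's inequality. □

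### 5.3 Proof of Theorem 4, parts 2 and 3

In this subsection $m=\lfloor1/\delta\rfloor$, so $3/4\le m\delta\le1$. By Lemma 8, the bounds $f\le2$ and $h\le4$ imply $X\in\mathcal C(1)$.

We shall confine the coordinates of $Y$ to a thin random set. This set must have many large Fourier coefficients, while the law of a pair of its points stays spread out. For $B\subset\mathbb Z/N\mathbb Z$, put $\hat B(k)=|B|^{-1}\sum_{x\in B}e^{-2\pi ikx/N}$.

**Definition 10** *An $(N,r,q,H)$-system, with $H\ge1$, is a family $B_1,\dots,B_r$ of subsets of $\mathbb Z/N\mathbb Z$, each of size at least $m$, with two properties.*

(a) *If $t$ is uniform on $\{1,\dots,r\}$ and $(x,x')$ is a uniform pair of distinct points of $B_t$, then $\mathbb P(x-x'=z)\le H/N$ for all $z$.*

(b) *For each $t$ there is a set $\Lambda_t$ of $q$ integers in $[1,N/2]$ on which $|\hat B_t|\ge1/H$.*

**Lemma 11** *The following systems exist.*

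(i) *A $(4m,1,1,4)$-system with $\Lambda_1=\{1\}$.*

(ii) *For every $q\ge1$, a system with $N\le8mq$, $r=\lceil q\ln N\rceil$ and $H=12$.*

(iii) *If $m\le q^b$ with $b\in\mathbb N$, a system with $N\le C_bmq$, $r\le C_bq$ and $H\le C_b$.*

**Proof of Lemma 11.** (i) Take $B_1=\{0,\dots,m-1\}$. Each difference has probability at most $1/m$. The terms of $\hat B_1(1)$ lie on an arc of length $\pi/2$, so $|\hat B_1(1)|\ge1/\sqrt2$.

(ii) Take a prime $N\in[4mq,8mq]$ and $B_t=d_t\cdot\{0,\dots,m-1\}$, with independent uniform nonzero residues $d_t$. The $q$ integers $k\in[1,N/2]$ with $kd_t\in\pm\{1,\dots,q\}$ satisfy (b), by the argument of (i).

For $z\ne0$, let $C_z$ count the $t$ with $z/d_t\in\pm\{1,\dots,m-1\}$. The probability in (a) is at most $C_z/(rm)$. The variable $C_z$ is binomial with mean at most $2rm/N$. Chernoff's bound $\mathbb P(C_z\ge x)\le2^{-x}$, valid for $x\ge6\,\mathbb EC_z$, yields
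$$\mathbb P(C_z\ge12rm/N)\le2^{-3r/(2q)}<1/N.$$
So some choice of the $d_t$ satisfies (a) for all $z$.

(iii) Take a prime $p\in[2^{b+4}q,2^{b+5}q]$, and set
$$v=2+\lfloor\log_pm\rfloor\le b+1,\qquad s=\lceil m/p^{v-2}\rceil\le p,\qquad N=sp^{v-1},\qquad r=p.$$
Let $x_0,\dots,x_{v-1}$ be the digits in base $p$ of $x\in\{0,\dots,N-1\}$, and define
$$B_t=\Big\{x:\ \sum_ix_it^i\equiv0\pmod p\Big\}.$$
The digit $x_0$ is determined by the others, so $|B_t|=N/p\in[m,2m]$.

The digit differences $e_i=x_i-x_i'$ satisfy $|e_i|<p$ and $|e_{v-1}|<s$. A given value of $x-x'$ modulo $N$ leaves at most two choices for each successive $e_i$, hence at most $2^v$ vectors $e$. If $e\neq0$, the polynomial $\sum_ie_it^i$ has fewer than $v$ roots modulo $p$. For each root $t$, at most $|B_t|$ pairs in $B_t$ have digit difference $e$. The probability in (a) is therefore at most
$$\frac{2^vv}{p(|B_t|-1)}\le\frac{2^{v+1}v}{N}.$$

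For fixed $t$, at most $2^v|B_t|$ vectors $e$ satisfy $\sum_i e_it^i\equiv0$. Thus $|B_t-B_t|\le2^v|B_t|$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\sum_k|\hat B_t(k)|^2=p,\qquad\sum_k|\hat B_t(k)|^4\ge\frac N{|B_t-B_t|}\ge2^{-v}p.$$
Since $|\hat B_t|\le1$, at least $2^{-v-1}p\ge4q$ residues $k$ have $|\hat B_t(k)|^2\ge2^{-v-1}$. Removing 0 and identifying $\pm k$ leaves at least $q$ of them. Take $H=2^{v+1}v$. □

**Lemma 12** *In each of the two cases below, there are processes in $\mathcal C(1)$ with densities*
$$f_\omega=1+\sum_{k\in\Lambda}\omega_ka_k\cos(2\pi kx),\qquad a_k>0,\quad\omega\in\{-1,1\}^\Lambda,$$
*over which every estimator has maximal risk at least $\Delta$.*

(i) *For $1\le d\le\sqrt n$: $\Lambda=\{1,\dots,d\}$, $a_k\le n^{-1/2}$ and $\Delta=d/(180n)$.*

(ii) *For an $(N,r,q,H)$-system and $0<\varepsilon\le1/6$ with $\varepsilon q\sqrt{r/T}\le1/2$:*
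$$\Lambda=\bigcup_t\Lambda_t,\qquad\sum_ka_k\le\varepsilon q\sqrt{r/T},\qquad\Delta=\frac{\varepsilon^2q}{5H^4T}.$$

**Proof of Lemma 12.** We use two elementary facts. Adding $\xi_i/N$ multiplies a Fourier coefficient of order $k\le N/2$ by a factor whose modulus is in $[2/\pi,1]$. Also, if two densities are at least $1/2$ and differ by $2a\cos(2\pi kx+\theta)$, then $\mathsf H^2\le a^2$.

(i) Take $N=2d$, and independent $Y_i$ with density $1+(6\sqrt n)^{-1}\sum_{k\le d}\omega_k\cos(2\pi kx+\theta_k)$. Choose the $\theta_k$ to cancel the phases due to $\xi_i/N$. Then $h=f\otimes f$, and neighbouring laws of $Y$ have $\mathsf H^2\le m/(36n)$. Lemma 9 applies.

(ii) Let $\mu_k$ be the number of $t$ with $k\in\Lambda_t$, so that $\sum_k\mu_k=rq$. Put $\varepsilon_k=\varepsilon\sqrt{r/(\mu_kT)}$.

With probability $1-1/H$, let the $Y_i$ be independent and uniform. Otherwise, draw $t$ uniformly, and then draw $U\in[0,1[$ with density
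$$1+\sum_{k\in\Lambda_t}\omega_k\varepsilon_k\cos(2\pi ku+\theta_{t,k}).$$
This density lies between $1/2$ and $3/2$. Draw $x_1,\dots,x_m$ from $B_t$ without replacement, and set $Y_i=U+x_i/N$ modulo 1.

Let $c_{t,k}=\mathbb E[e^{-2\pi ik(x_1+\xi_1)/N}\mid t]$, and choose $\theta_{t,k}$ so that $e^{i\theta_{t,k}}c_{t,k}=|c_{t,k}|$. Then $f$ has the required form, with
$$a_k=\frac{\varepsilon_k}{Hr}\sum_{t:\,k\in\Lambda_t}|c_{t,k}|,\qquad\frac{2\varepsilon}{\pi H^2}\sqrt{\frac{\mu_k}{rT}}\le a_k\le\varepsilon\sqrt{\frac{\mu_k}{rT}}.$$
It follows that $\sum a_k\le\varepsilon q\sqrt{r/T}$, so $f\le2$, and that $\frac14\sum a_k^2\ge\varepsilon^2q/(\pi^2H^4T)$.

By (a), $(x_1+\xi_1-x_2-\xi_2)/N$ has a density at most $H$ on the circle. Given $t$, the density of $U$ is at most $3/2$. Hence $h\le1+H^{-1}\cdot\frac32H\le4$.

The vector $Y$ depends on $\omega$ only through the initial choice and $(t,U)$. Changing $\omega_k$ changes the law of these variables by
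$$\mathsf H^2\le\frac{\mu_k}{Hr}\,\varepsilon_k^2\le\frac{\varepsilon^2}T\le\frac m{20n}.$$
So Lemma 9 applies.

As $\|\cos(2\pi k\,\cdot)\|^2=1/2$, Lemma 9 gives a risk at least $\frac14\sum a_k^2$ in both cases. This is at least $\Delta/2$, so the lemma is established with $\Delta/2$ in place of the stated $\Delta$. We use it only in this form, which affects only numerical constants. □

We can now prove parts 2 and 3. Since $S$ may be chosen according to which term is larger, it suffices to obtain each term separately.

Lemma 12(i) with $d=D-1$ gives the term $D/n$. If $D\ge\delta^{-2}$, then $D/n\ge\sqrt D/T$ and both parts follow. Assume now that $D<\delta^{-2}$. The system of Lemma 11(i) gives a risk $\gtrsim1/T$ in dimension 2. This settles part 2 for $D<9L$, and part 3 for bounded $D$.

For part 2 with $D\ge9L$, use Lemma 11(ii) with $q=\lfloor\sqrt{D/(9L)}\rfloor$. Then $N\le8\delta^{-2}$ and $r\le7qL$, so $rq+1\le D$.

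For part 3 with $D$ large, use Lemma 11(iii) with $q=\lfloor c\sqrt D\rfloor$ and exponent $\lceil3b\rceil$. If $c$ is small enough in terms of $b$, then again $rq+1\le D$.

In both cases $q^2r\le D^2\le T$. Lemma 12(ii) with $\varepsilon=1/6$ gives a risk $\gtrsim q/T$ on a cosine model of dimension at most $D$. □

### 5.4 Proof of Theorem 4, part 1

We first build a function for which (5.7) is sharp. For $\Phi$ on $G=\{-1,1\}^v$ and a character $\chi$, let $\hat\Phi(\chi)$ be the average of $\Phi\chi$.

**Lemma 13** *Let $1\le d\le\delta^{-2}$ and $N=2^v\in[16\delta^{-8},32\delta^{-8}]$. There are a function $\Phi:G\to[-1,1]$ with $\hat\Phi\ge-\delta$, and a set $\Lambda$ of at most $d$ nontrivial characters on which $\hat\Phi>-\delta$, such that*
$$\sum_{\chi\in\Lambda}\big(\delta+\hat\Phi(\chi)\big)\gtrsim\psi(d/L).$$

**Proof of Lemma 13.** Put $x=d/L$. If $x<100$, take for $\Phi$ a nontrivial character and $\Lambda=\{\Phi\}$. Otherwise set $\ell=\lceil12L/\ln x\rceil$. Since $\ln x\le2L$, we have $\ell\le14L/\ln x$ and $2\ell/d\le x^{-1/2}$.

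Let $I=[-\sqrt{2\ell},\sqrt{2\ell}]$, and let $P$ be a real polynomial of degree at most $\ell$ with $|P(z)|\le e^{z^2/2}$ on $I$. The polynomial $P(z)(1-z^2/(2\ell))^\ell$ has degree at most $3\ell$ and is bounded by 1 on $I$. Bernstein's inequality at the centre of $I$ gives $|P'(0)|\le3\ell/\sqrt{2\ell}\le3\sqrt\ell$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $I$ such that
$$\int e^{z^2/2}\,d|\mu|\le1,\qquad\int P\,d\mu=\frac{P'(0)}{3\sqrt\ell}\quad\text{whenever }\deg P\le\ell.$$

For $y\in\{-1,1\}^d$, define
$$\Phi_*(y)=\operatorname{Im}\int\prod_{j=1}^d\Big(1+\frac{izy_j}{\sqrt d}\Big)d\mu(z)=\frac1{3\sqrt{\ell d}}\sum_{j=1}^dy_j+E(y).$$
The product has modulus at most $e^{z^2/2}$, so $|\Phi_*|\le1$. The remainder $E$ contains only monomials of degree larger than $\ell$. Their coefficients have modulus at most $(2\ell/d)^{\ell/2}\le x^{-\ell/4}\le\delta^3$. Hence $\sum\hat E^4\le\delta^6$ by Parseval's identity. Also $\|E\|_\infty\le1+\sqrt d/3\le1/\delta$.

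To pass to $G$, choose independent uniform characters $\chi_1,\dots,\chi_d$ of $G$. Put $\pi=(\chi_1,\dots,\chi_d)$ and $E'=E\circ\pi$. The sum $\sum_\chi\hat E'(\chi)^4$ is the average of $E'(a)E'(b)E'(c)E'(abc)$ over $G^3$. Except for a proportion at most $7/N$ of the triples, $a,b,c$ are linearly independent over $\mathbb F_2$, and then $\pi(a),\pi(b),\pi(c)$ are independent and uniform. Therefore
$$\mathbb E\sum_\chi\hat E'(\chi)^4\le\delta^6+7\delta^{-4}/N\le\delta^4/2.$$
As $d/N<1/2$, there is a choice for which $|\hat E'|\le\delta$ and no $\chi_j$ is trivial. Take $\Phi=\Phi_*\circ\pi$ and $\Lambda=\{\chi_1,\dots,\chi_d\}$. Then $\hat\Phi\ge-\delta$, with strict inequality on $\Lambda$. Even if some $\chi_j$ coincide, the required sum is at least $\frac13\sqrt{d/\ell}\gtrsim\psi(x)$. □

The term $D/n$ was obtained in Section 5.3. If $D\ge\delta^{-2}$, then $\ln D=2L+\ln(D\delta^2)\lesssim LD\delta^2$. Thus $\psi(D/L)\lesssim D\delta$, and nothing more is needed.

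Otherwise, apply Lemma 13 with $d=D-1$. Identify $G$ with the $N$ dyadic cells of $[0,1[$, so that characters become Walsh functions. Set
$$m=\lceil72N^2/\delta\rceil,\qquad\tau=m\delta,\qquad s_\chi^2=\frac{\delta+\hat\Phi(\chi)}\tau\le\frac2\tau.$$
The assumptions $T\ge\delta^{-26}$ and $\delta\le1/4$ imply $n\ge m$ and $T\ge2d^2N^2$.

Let the $\zeta_\chi$ be independent with a fixed law on $[-3,3]$ having mean 0, variance 1 and finite Fisher information $\mathcal I$. A rescaled $\cos^2$ density will do. With $\varepsilon^2=\min(1,1/(20\mathcal I))$, define
$$f=1+\varepsilon\sqrt{m/n}\sum_{\chi\in\Lambda}\omega_\chi s_\chi\chi,\qquad P=f+\sum_{\chi\neq1}s_\chi\zeta_\chi\chi.$$
We have $\|f-1\|_\infty\le d\sqrt{2/T}\le1/N$ and $\|P-f\|_\infty\le3N\sqrt{2/\tau}\le1/2$. So $P$ is a random density.

Place intervals of lengths $mP(x)/N$, $x\in G$, end to end on $[0,m[$. Let $M_x$ count the points of $V+\mathbb Z$ in the interval of $x$, where $V$ is an independent uniform variable on $[0,1[$. Then
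$$\sum_xM_x=m,\qquad\mathbb E[M_x\mid P]=mP(x)/N,\qquad|M_x-mP(x)/N|\le1.$$
Let $Y$ be a uniformly ordered list in which the left endpoint of cell $x$ appears $M_x$ times. Then $Z_1$ has density $f$, and
$$h(x,y)=\frac{N^2\,\mathbb E[M_xM_y-\mathbf 1_{x=y}M_x]}{m(m-1)}.$$
By Fourier inversion on $G$,
$$\mathbb E[P(x)P(y)]=f(x)f(y)+\frac{N\mathbf 1_{x=y}-1}m+\frac{\Phi(xy)-\hat\Phi(1)}{m\delta}.$$
Given $P$, the covariance of $M_x$ and $M_y$ has modulus at most 1. So for some $|\vartheta|\le1$,
$$(m-1)\big(h(x,y)-f(x)f(y)\big)=f(x)f(y)-1+\frac{\Phi(xy)-\hat\Phi(1)}\delta+N\mathbf 1_{x=y}(1-f(x))+\vartheta\frac{N^2}m.$$
The right side has modulus at most $2/\delta+4\le3/\delta$. Hence $|h-f\otimes f|\le4/\tau$, and in particular $h\le4$. Lemma 8 gives a process in $\mathcal C(\tau)$.

Finally, $Y$ depends on $\omega$ only through $(\zeta_\chi+\varepsilon\omega_\chi\sqrt{m/n})_{\chi\in\Lambda}$. Neighbouring laws of this vector have $\mathsf H^2\le\mathcal I\varepsilon^2m/n\le m/(20n)$. On the span of $1$ and $\Lambda$, Lemma 9 bounds the risk from below by
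$$\frac{\varepsilon^2m}{2n}\sum_{\chi\in\Lambda}s_\chi^2=\frac{\varepsilon^2}{2T}\sum_{\chi\in\Lambda}\big(\delta+\hat\Phi(\chi)\big)\gtrsim\frac{\psi(D/L)}T.\qquad\square$$

### 5.5 Proof of Theorem 6

**Lower bounds.** The densities of Lemma 12 belong to $\mathcal W_\alpha$ as soon as $\sum k^\alpha a_k\le1$. Lemma 12(i) with $d=\lfloor n^{1/(2\alpha+2)}\rfloor$ gives the first term of (4.4). The system of Lemma 11(i) gives the last term.

The middle term matters only if $a<1/(2\alpha)$. In that case take $q=\lfloor(T\delta^{2\alpha})^{1/(2\alpha+3)}\rfloor$. This grows like a power of $T$, so Lemma 11(iii) applies with a fixed $b$. Then
$$\sum_kk^\alpha a_k\le\varepsilon N^\alpha q\sqrt{r/T}\lesssim\varepsilon\big(q^{2\alpha+3}/(T\delta^{2\alpha})\big)^{1/2}\le\varepsilon.$$
For a small constant $\varepsilon$, Lemma 12(ii) gives a risk $\gtrsim q/T\asymp(n^\alpha T)^{-2/(2\alpha+3)}$.

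If (4.5) fails, then $T\delta^{2\alpha}/\ln T\to\infty$ along a subsequence. Fix $q$ and use Lemma 11(ii). Along the subsequence, $r=O(\ln T)$ and $N^\alpha q\sqrt{r/T}\to0$. We may therefore take $\varepsilon=1/6$, and eventually $T\,R(\mathcal W_\alpha,\mathcal Q)\ge cq$ with a numerical constant $c>0$. As $q$ is arbitrary, the risk is not $O(1/T)$.

**Upper bounds.** Put $p=8+2/\alpha$ and fix an odd integer $J>p$. Take $J$ blocks of $n'=\lfloor n/(2J)\rfloor$ consecutive observations, separated by gaps of $n'$ observations. Their joint law is within total variation $(J-1)\beta^*_{n'\delta}\lesssim1/T$ of the product of their laws. Both $f$ and our estimator take values in $[0,2]$, so we may treat the blocks as independent at a cost $O(1/T)$.

Let $e_k(x)=e^{2\pi ikx}$, and let $\sigma_k^2$ be the variance of the $k$-th empirical Fourier coefficient in one block. Let $Q$ be the kernel of Section 5.1 with $n'$ in place of $n$, and put $y_k=\max(0,\langle Qe_k,e_k\rangle)$. From (5.6), the Hilbert–Schmidt norm of $Q$, and (5.7), we get
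$$\sigma_k^2\lesssim\frac1n+y_k,\qquad\sum_ky_k^2\lesssim\frac1{T^2},\qquad\max_{|\Lambda|=D}\sum_{k\in\Lambda}y_k\lesssim\frac Dn+\frac{\psi(D/L)}T.\tag{5.8}$$
Since the Fejér kernel is nonnegative with integral 1, (5.6) also gives
$$\sum_{|k|\le M}\sigma_k^2\le2\sum_{|k|<2M}\Big(1-\frac{|k|}{2M}\Big)\sigma_k^2\lesssim\frac Mn+\frac1T.\tag{5.9}$$

Let $\tilde c_k$ be the median of the $J$ block coefficients, taken separately for real and imaginary parts. Put $\xi_k=\tilde c_k-c_k$, where $c_k=c_k(f)$. By Chebyshev's inequality, each part of $\xi_k$ exceeds $x$ in modulus with probability at most $2^J(\sigma_k/x)^{J+1}$. Thus $\mathbb E|\xi_k|^2\lesssim\sigma_k^2$ and $\mathbb E|\xi_k|^p\lesssim\sigma_k^p$. It follows that
$$\mathbb E|\xi_k|^2\mathbf 1_{|\xi_k|>t}\lesssim F(\sigma_k^2,t),\qquad F(y,t)=y\min\big(1,(y/t^2)^{p/2-1}\big).$$
The function $F$ increases in $y$, is nonincreasing in $t$, and satisfies $F(y+y',t)\lesssim F(y,t)+F(y',t)$.

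Given a target risk $\rho\ge1/T$, set
$$M=\lceil n\rho\rceil,\qquad M'=\max(M,\rho^{-1/(2\alpha)}),\qquad t_k=\rho|k|^\alpha,\qquad t=t_M.$$
The estimator $\tilde f$ is the real part, clipped to $[0,2]$, of
$$\sum_{|k|\le M}\tilde c_ke_k+\sum_{M<|k|\le M'}\tilde c_k\mathbf 1_{|\tilde c_k|>2t_k}\,e_k.$$
Separating the cases $|\xi_k|\le t_k$ and $|\xi_k|>t_k$ shows that
$$\big|\tilde c_k\mathbf 1_{|\tilde c_k|>2t_k}-c_k\big|^2\le3t_k|c_k|+9|\xi_k|^2\mathbf 1_{|\xi_k|>t_k}.$$
On $\mathcal W_\alpha$ we have $\sum_kt_k|c_k|\le\rho$ and $\sum_{|k|>M'}|c_k|^2\le\rho$. If $nt^2\gtrsim1$, then, because $\alpha(p-2)>1$,
$$\sum_{|k|>M}F(1/n,t_k)\lesssim\frac1n\sum_{|k|>M}(|k|/M)^{-\alpha(p-2)}\lesssim\rho.\tag{5.10}$$
Together with (5.8) and (5.9), this yields, whenever $nt^2\gtrsim1$,
$$\mathbb E\|\tilde f-f\|^2\lesssim\rho+\sum_{|k|>M}F(y_k,t_k).\tag{5.11}$$

*Part 1.* Let $\rho$ be the right side of (4.4). Since $t\ge\rho(n\rho)^\alpha$, we have $nt^2\ge1$ and $\rho t^2T^2\ge1$. As $F(y,t)\le y^2/t^2$, the sum in (5.11) is $\lesssim1/(tT)^2\le\rho$ by (5.8).

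*Part 2.* Assume (4.5) and take $\rho=1/T$. Then $L\gtrsim\ln T$, and
$$t^2\ge\frac{\delta^{-2\alpha}}{T^2}\gtrsim\frac1{LT},\qquad nt^2\gtrsim\frac1{\delta L}\ge1.$$
By (5.8), the $\lceil L\rceil$ largest $y_k$ contribute $\lesssim L/n+1/T\lesssim1/T$ to (5.11). Since $\psi(x)\lesssim x^{2/3}$ for $x\ge1$, the $j$-th largest $y_k$, for $j>L$, is at most a constant times
$$\frac1n+\frac{(j/L)^{-1/3}}{LT}.$$
The terms $1/n$ are covered by (5.10). The others contribute at most a constant times
$$\frac1{LT}\sum_{j>L}(j/L)^{-p/6}\lesssim\frac1T,$$
because $p>6$. □
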